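# Policy Gradient for Markovian Jump Linear Quadratic Control from Few Initial Modes: A Cycle Criterion and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence guarantee for gradient descent on the quadratic control of Markovian jump linear systems (MJLS) assumes that every mode has positive initial probability. We study how far this assumption can be relaxed when the initial state has full-rank covariance and all modes are reachable. For every Markov chain, the answer depends on the largest number $D$ of consecutive steps that the chain can spend outside the support of its initial distribution.

If $D=\infty$, we construct a plant with two states and one input on which gradient methods fail from an open set of stabilizing gains. The gradient flow loses mean-square stability in finite time, and gradient descent with any Armijo step sizes stays above a prescribed multiple of the optimal cost. If $D<\infty$, the flow remains stabilizing on every plant, and gradient descent with a large norm cap on the gains and a small step converges to the optimal cost. For $1\le D<\infty$, the capped method with a constant descent step needs $\kappa^{\Theta(D)}/\epsilon$ iterations in the worst case, where $\kappa$ is a large bound on the data and $\epsilon$ is a small target accuracy. The lower bounds also hold without the cap.

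## I. Introduction

Linear quadratic control is a standard benchmark for policy optimization. For linear time-invariant (LTI) systems with a full-rank initial covariance, gradient descent finds the optimal gain although the cost is non-convex [1], [2]. Jansch-Porto, Hu and Dullerud [3] extended this theory to MJLS. They proved linear convergence of gradient descent, the Gauss-Newton method and the natural policy gradient method, assuming that the initial mode distribution $\pi$ has full support.

This assumption is demanding. Modes often represent faults, and an experiment usually starts in a nominal mode. For two of the three methods the assumption is harmless, because the exact Gauss-Newton and natural gradient iterates do not depend on $\pi$. Gradient descent does depend on $\pi$. As noted in [3], its value function cannot serve directly as a Lyapunov function for the next iterate, so the analysis uses the cost as a barrier. One might hope that it is enough for the chain to visit every mode later on.

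We show that this is false even for i.i.d. switching. The relevant condition is that the support of $\pi$ meets every cycle of the transition graph. Assume that all modes are reachable, and let $D$ be the largest number of consecutive steps that the chain can spend outside this support. There are three regimes.

| Depth | Worst case of gradient descent |
|---|---|
| $D=0$ | $\kappa^{O(1)}\log(1/\epsilon)$ iterations suffice [3] |
| $1\le D<\infty$ | $\kappa^{\Theta(D)}/\epsilon$ iterations, with a norm cap and a constant descent step (Theorems 1 and 2) |
| $D=\infty$ | no Armijo step sizes reach the optimal cost (Theorem 3) |

Here $\kappa$ is a sufficiently large bound on the data and $\epsilon\le 1/(24\kappa)$. The hard plants are constructed on an arbitrary prescribed chain, so the table classifies every such pair of a chain and an initial distribution.

The closest earlier work is by Liu [4]. It shows that LTI gradient flows with a singular initial covariance can hit the stability boundary at bounded cost, and it also studies weak excitation. Theorem 3 uses the same mechanism, a marginal direction that is not excited. In our setting the initial covariance has full rank and the switching creates the degeneracy. Singular covariances for LTI systems are also studied in [5], [6], while the finite-horizon analysis of [7] assumes nondegenerate ones. Exponential slowdowns caused by long products are known for scalar deep linear networks [8], and Theorem 2 uses a similar plateau. To our knowledge, the cycle criterion and the matching dependence on $D$ are new.

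## II. Background and Problem Formulation

### A. Notation

Sums, products, transposes and semidefinite inequalities of matrix tuples are taken componentwise. We write $\langle V,W\rangle=\sum_i\operatorname{tr}(V_i^TW_i)$, $\|V\|_2=\langle V,V\rangle^{1/2}$ and $\|V\|_{\max}=\max_i\|V_i\|$. The Euclidean norm of a vector is $|\cdot|$, and $e_1,e_2$ is the standard basis of $\mathbb R^2$.

### B. Markovian Jump Linear Quadratic Control

Let $\omega(t)$ be a Markov chain on $\Omega=\{1,\dots,N\}$ with transition probabilities $p_{ij}$ and initial distribution $\pi$. Consider
$$x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t,\qquad u_t=-K_{\omega(t)}x_t,$$
$$C(K)=\mathbb E\sum_{t\ge0}\big(x_t^TQ_{\omega(t)}x_t+u_t^TR_{\omega(t)}u_t\big),$$
where $x_0$ is independent of the chain and $\Sigma=\mathbb E[x_0x_0^T]$. A *plant* is a mean-square stabilizable choice of $(A,B,Q,R,\Sigma)$ with $Q,R,\Sigma\succ0$. As in [3], the feasible set $\mathbb K$ is the open set of mean-square stabilizing gains.

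Put $\Gamma=A-BK$, $\mathcal E_i(V)=\sum_jp_{ij}V_j$ and $\mathcal L^K(V)=\Gamma^T\mathcal E(V)\Gamma$. By [9], $K\in\mathbb K$ if and only if $V-\mathcal L^K(V)\succ0$ for some $V\succ0$. In that case $(I-\mathcal L^K)^{-1}=\sum_t(\mathcal L^K)^t$ preserves the semidefinite order.

For $K\in\mathbb K$, let $X(0)=(\pi_i\Sigma)_i$ and define $P^K$ and $X^K$ by
$$P^K=Q+K^TRK+\mathcal L^K(P^K),\qquad X_j^K=\pi_j\Sigma+\sum_ip_{ij}\Gamma_iX_i^K\Gamma_i^T.$$
Then
$$C(K)=\langle P^K,X(0)\rangle,\qquad \nabla C(K)=2L^KX^K,\qquad L^K=RK-B^T\mathcal E(P^K)\Gamma .$$
The gradient formula is [3, Lemma 1], whose proof does not use positivity of $\pi$.

For a tuple $\tilde P\succeq0$, set
$$\tilde\Psi=R+B^T\mathcal E(\tilde P)B,\qquad \tilde K=\tilde\Psi^{-1}B^T\mathcal E(\tilde P)A.$$
The Riccati map $\mathcal R(\tilde P)$ is the minimum of $Q+K^TRK+\mathcal L^K(\tilde P)$ over $K$, attained at $\tilde K$. It is monotone, and $\mathcal R(c\tilde P)\preceq c\mathcal R(\tilde P)$ for $c\ge1$. With $\Delta=K-\tilde K$ and $Z=P^K-\tilde P$, completing the square gives
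$$P^K-\mathcal R(\tilde P)=\Delta^T\tilde\Psi\Delta+\mathcal L^K(Z),\tag{1}$$
$$L^K=\tilde\Psi\Delta-B^T\mathcal E(Z)\Gamma.\tag{2}$$
The stabilizing fixed point $P^*$ of $\mathcal R$ yields a gain $K^*$ that is optimal for every $\pi$ [9]. We write $C^*=C(K^*)$ and $F=C-C^*$.

### C. Problem Setup: Few Initial Modes

The transition graph has an edge $i\to j$ when $p_{ij}>0$. For $S\subseteq\Omega$, the *depth* $D(S)$ is the supremum of the number of vertices, counted with repetition, in a walk that avoids $S$. It is finite exactly when $S$ meets every cycle, including self-loops. Such a set is called a *feedback vertex set*. We assume throughout that every mode is reachable from $\operatorname{supp}\pi$.

Let $\mathbb B_\rho=\{K:\|K_i\|_F\le\rho\text{ for all }i\}$. The Euclidean projection $\Pi_\rho$ onto this set rescales each gain that exceeds the cap $\rho$. We study the gradient flow $\dot K=-\nabla C(K)$ and the iteration
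$$K^{n+1}=\Pi_\rho\big(K^n-\eta_n\nabla C(K^n)\big),\qquad K^0\in\mathbb B_\rho,\quad\eta_n>0.\tag{3}$$
The case $\rho=\infty$ is plain gradient descent.

Fix $\sigma\in(0,1/2]$. A run of (3) is *admissible* if its iterates lie in $\mathbb K$ and satisfy the Armijo condition
$$C(K^{n+1})\le C(K^n)-\sigma\langle\nabla C(K^n),K^n-K^{n+1}\rangle.\tag{4}$$
This covers Armijo backtracking and the runs analyzed in [3].

Given $S$ and $\kappa\ge2$, a plant with initial gain $K^0\in\mathbb K$ is *$\kappa$-bounded* if, for every $i$, all of
$$\|A_i\|,\ \|B_i\|,\ \|Q_i^{\pm1}\|,\ \|R_i^{\pm1}\|,\ \operatorname{tr}P_i^*,\ \|K_i^0\|_F,\ C(K^0),\ 1/\mu_S$$
are at most $\kappa$. Here $\mu_S=\lambda_{\min}(\Sigma)\min_{i\in S}\pi_i$. For $S=\Omega$, [3, Theorem 1] gives accuracy $\epsilon\le1/2$ in $\kappa^{O(1)}\log(1/\epsilon)$ iterations.

**Problem.** *For which chains and initial distributions does (3) reach the optimal cost on every plant, and how many iterations does it need?*

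## III. Optimization Landscape and Cost Properties

### A. When the Initial Modes Meet Every Cycle

In this subsection, $D=D(S)<\infty$, the instance is $\kappa$-bounded, and $\kappa^3\le\rho<\infty$. Thus $\rho\ge8$, and $\|\Gamma_i\|\le\rho^2$ on $\mathbb B_\rho$. Nothing is assumed about $\pi_i$ for $i\notin S$.

Let $m(i)$ be the largest $s\ge0$ for which there is a walk $i\to j_1\to\dots\to j_s$ with $j_1,\dots,j_s\notin S$. Then $m(i)\le D$, with $m(i)\le D-1$ for $i\notin S$. Every edge $i\to j$ with $j\notin S$ satisfies $m(j)\le m(i)-1$.

We first show that the cost is still a barrier.

**Lemma 1.** *Let $K\in\mathbb K\cap\mathbb B_\rho$ and $C(K)\le\kappa$. Put $r=\rho^{-5D-5}$. Every $K'$ with $\|K'-K\|_2\le r$ lies in $\mathbb K$ and satisfies*
$$\|\nabla C(K')\|_2\le\Lambda,\qquad\|\nabla^2C(K')\|\le\Lambda,$$
*where $\Lambda=\rho^{c_1(D+1)}$ and $c_1$ is an absolute constant.*

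*Proof.* For $i\in S$ we have $\operatorname{tr}P_i^K\le C(K)/\mu_S\le\kappa^2\le\rho$. For $j\notin S$, the Lyapunov equation gives
$$\|P_j^K\|\le\rho^3+\rho^4\max_{l:\,p_{jl}>0}\|P_l^K\|.$$
Induction on $m(j)$ yields $\|P^K\|_{\max}\le\rho^{5D+1}$. Hence
$$\|\mathcal L^{K'}(P^K)-\mathcal L^K(P^K)\|_{\max}\le\rho^{5D+1}(2\rho^2\kappa r+\kappa^2r^2)\le\frac1{2\kappa}.$$
Since $Q\succeq I/\kappa$, we obtain
$$P^K-\mathcal L^{K'}(P^K)\succeq I/(2\kappa),\tag{5}$$
so $K'\in\mathbb K$. The derivative bounds follow from (5) and are checked in the appendix. ∎

The gradient dominance proof in [3] inverts $X_i^K$, which may now be singular. We instead compare $K$ with the gain that is optimal until the next visit to $S$, and weight the modes according to $m(i)$.

**Lemma 2.** *Let $K\in\mathbb K\cap\mathbb B_\rho$ and $C(K)\le\kappa$. There is $V\in\mathbb B_\rho$ such that*
$$F(K)\le\rho^{8D+1}\langle\nabla C(K),K-V\rangle.$$

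*Proof.* Set $\tilde P_i=P_i^K$ for $i\in S$. For $j\notin S$, set $\tilde P_j=\mathcal R_j(\tilde P)$, in increasing order of $m(j)$. Define $\tilde\Psi,\tilde K,\Delta,Z$ as in (1).

On $S$ we have $\tilde P_i\preceq\kappa^2I\preceq\kappa^3P_i^*$. By induction, $\tilde P\preceq\kappa^3P^*$ and $\mathcal R(\tilde P)\preceq\kappa^3P^*$. It follows that
$$\|\tilde K_i\|_F^2\le\kappa^5,\qquad \kappa^{-1}I\preceq\tilde\Psi_i\preceq\kappa^7I.$$
In particular $\tilde K\in\mathbb B_\rho$, and for all $i,j$,
$$\|\tilde\Psi_j^{1/2}\Delta_j\|\,\|B_i\tilde\Psi_i^{-1/2}\|\le2\kappa^5\rho\le\rho^3.\tag{6}$$
Along the closed loop of $K$, put $y_t=\tilde\Psi_{\omega(t)}^{1/2}\Delta_{\omega(t)}x_t$.

*Step 1: the signal $y$ bounds the gap.* Let $H=\tilde P-\mathcal R(\tilde P)$. Then $Z$ vanishes on $S$, $H$ vanishes off $S$, and (1) reads
$$Z+H=\Delta^T\tilde\Psi\Delta+\mathcal L^K(Z).\tag{7}$$
Induction on $m$ gives $Z\succeq0$, and then $H\succeq0$. Pairing (7) with $X^K$ gives
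$$\langle Z,X(0)\rangle+\langle H,X^K\rangle=\mathbb E\sum_t|y_t|^2.$$
By the minimizing property of $\mathcal R$,
$$\tilde P-P^*\preceq H+\mathcal L^{K^*}(\tilde P-P^*).$$
Therefore $\langle\tilde P-P^*,X(0)\rangle\le\langle H,X^{K^*}\rangle$. For $i\in S$ we have $X_i^{K^*}\preceq\kappa C^*I\preceq\kappa^2I\preceq\kappa^3X_i^K$. Consequently
$$F(K)\le\langle Z,X(0)\rangle+\kappa^3\langle H,X^K\rangle\le\rho\,\mathbb E\sum_t|y_t|^2.\tag{8}$$

*Step 2: a feasible descent direction.* Put $\beta_i=\rho^{-8m(i)}$ and $V_i=K_i-\beta_i\Delta_i$. Each $V_i$ is a convex combination of $K_i$ and $\tilde K_i$, so $V\in\mathbb B_\rho$. By (2),
$$\tfrac12\langle\nabla C(K),K-V\rangle=\mathbb E\sum_t\beta_{\omega(t)}\big(|y_t|^2-z_t^TZ_{\omega(t+1)}x_{t+1}\big),\tag{9}$$
where $z_t=B_{\omega(t)}\tilde\Psi_{\omega(t)}^{-1/2}y_t$.

Let $\chi_{t,s}$ be the indicator that $\omega(t+1),\dots,\omega(t+s)\notin S$. Expanding (7) until the next visit to $S$ shows that $z_t^TZ_{\omega(t+1)}x_{t+1}$ is the conditional expectation, given the history up to time $t+1$, of
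$$\sum_{s=1}^D\chi_{t,s}\Big(\tilde\Psi_{\omega(t+s)}^{1/2}\Delta_{\omega(t+s)}\Gamma_{\omega(t+s-1)}\cdots\Gamma_{\omega(t+1)}z_t\Big)^Ty_{t+s}.$$
By (6), the $s$th term has absolute value at most $\chi_{t,s}\rho^{3s}|y_t||y_{t+s}|$. When $\chi_{t,s}=1$, we also have $\beta_{\omega(t)}^{1/2}\le\rho^{-4s}\beta_{\omega(t+s)}^{1/2}$.

By the Cauchy–Schwarz inequality, the cross terms in (9) therefore total at most
$$\sum_{s\ge1}\rho^{-s}\ \mathbb E\sum_t\beta_{\omega(t)}|y_t|^2\le\tfrac12\,\mathbb E\sum_t\beta_{\omega(t)}|y_t|^2.$$
Hence $\langle\nabla C(K),K-V\rangle\ge\rho^{-8D}\,\mathbb E\sum_t|y_t|^2$. Together with (8), this proves the lemma. ∎

### B. When the Initial Modes Miss a Cycle

Now let $S=\operatorname{supp}\pi$ and $D(S)=\infty$. Choose a mode $b$ on a cycle that avoids $S$. By reachability, some $a\in S$ has a path to $b$ that does not return to $S$. Put $J=\Omega\setminus(S\cup\{b\})$.

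For $i,j\in\{a,b\}$, consider the walks from $i$ to $j$ with $l\ge1$ edges and all interior vertices in $J$. Let $t_{ij}$ be the sum of their probabilities, each multiplied by $4^{1-l}$. Then $0\le t_{ij}\le1$, and $t_{ab},t_{bb}>0$.

**The plant.** Take two states, one input, $\Sigma=I$ and $Q_i=qI$. For a small $\delta>0$, set
$$A_a=\delta^2e_1e_1^T,\quad B_a=-\delta e_2,\qquad A_b=0,\quad B_b=-t_{bb}^{-1/2}e_2.$$
All other modes have $B_j=0$, with $A_j=I/2$ on $J$ and $A_j=0$ on $S\setminus\{a\}$.

The zero gain is stabilizing. Its value matrices $P_i^0$ are diagonal, independent of $R$, and at most $\frac43qI$. Thus $B^T\mathcal E(P^0)A=0$, which gives $K^*=0$ and $C^*\le8q/3$. For small $q$, we can choose $R_i>0$ so that the numbers $\psi_i=R_i+B_i^T\mathcal E_i(P^*)B_i$ are
$$\psi_a=\lambda:=\frac1{20},\qquad\psi_b=\frac1{\delta^2t_{ab}},\qquad\psi_j=1\quad(j\ne a,b).$$
By (1), $Z=P^K-P^*$ satisfies $Z_i=\psi_iK_i^TK_i+\mathcal L_i^K(Z)$. Hence
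$$F(K)=\sum_i\pi_i\operatorname{tr}Z_i=\sum_i\psi_iK_iX_i^KK_i^T,\tag{10}$$
and $F$ does not depend on $q$.

Let $\bar K_a=(-2,0)$, $\bar K_b=(1/\delta,1/2)$, and $\bar K_j=0$ otherwise. Define
$$\mathcal G=\{K\in\mathbb K:\ \|K-\bar K\|_2\le\delta^{-1/2},\ F(K)\le\pi_a/4\}.$$
The next lemma bounds the gradient away from zero on $\mathcal G$, uniformly as the radius $\delta^{-1/2}$ grows.

**Lemma 3.** *There are $c_0,\delta_0>0$, depending only on the chain and $\pi$, such that the following hold for $\delta\le\delta_0$.*

1. *$\bar K\in\mathbb K$ and $F(\bar K)<\pi_a/4$.*
2. *Every $K\in\mathcal G$ satisfies $F(K)\ge\pi_a/320$ and $\|\nabla C(K)\|_2\ge c_0$.*

*Proof.* Constants in $O(\cdot)$ depend only on the chain and $\pi$. Write $K_a=h^T$ and $K_b=g^T=(v,w)$, and put
$$G=\delta e_1e_1^T+e_2h^T,\qquad Y=G^Tg=\delta ve_1+wh.$$
Then $\Gamma_a=\delta G$ and $\Gamma_b=t_{bb}^{-1/2}e_2g^T$.

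Let $K\in\mathbb K$. Eliminating the other modes gives, for $i\in\{a,b\}$,
$$\mathcal E_i(Z)=t_{ia}Z_a+t_{ib}Z_b+W_i,\qquad 0\preceq W_i\preceq\tfrac43\max_{j\ne a,b}\|K_j\|^2I,$$
with $W_i=0$ if there are no other modes. Define $\theta\ge1$ by $\psi_b\theta=\psi_b+t_{bb}^{-1}e_2^T\mathcal E_b(Z)e_2$. From (1) and (2),
$$Z_b=\psi_b\theta gg^T,\qquad L_b=\psi_b\theta g^T,\qquad\theta\ge1+\theta w^2.\tag{11}$$
In particular $|w|<1$. With $W=\delta^2(t_{aa}Z_a+W_a)\succeq0$, we likewise obtain
$$Z_a=\lambda hh^T+\theta YY^T+G^TWG,\qquad L_a^T=\lambda h+\theta wY+G^TWe_2.\tag{12}$$
The same elimination in the covariance equations gives
$$X_a=\pi_aI+t_{aa}\delta^2GX_aG^T+\frac{t_{ba}}{t_{bb}}(g^TX_bg)e_2e_2^T,\tag{13}$$
$$X_b=t_{ab}\delta^2GX_aG^T+(g^TX_bg)e_2e_2^T.\tag{14}$$

*Statement 1.* At $\bar K$ we have $Y=0$ and $Ge_2=0$. We seek a solution of $V=I+\mathcal L^{\bar K}(V)$ with $V_a=I+\alpha_ae_1e_1^T$ and $V_b=I+\alpha_bgg^T$. After elimination of the other modes, the equations become
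$$\alpha_a=c_a+t_{aa}\delta^4\alpha_a,\qquad\alpha_b=c_b+\alpha_b/4,$$
for some $c_a,c_b\ge0$. They have a nonnegative solution, so $V\succ0$ and $\bar K\in\mathbb K$. By (12),
$$F(\bar K)=\frac{\pi_a}{5(1-t_{aa}\delta^4)}<\frac{\pi_a}4$$
for small $\delta$.

*Statement 2.* Let $K\in\mathcal G$ and $\delta\le1/16$. Then $\delta v\ge3/4$. By (10) and (12),
$$\lambda|h|^2+\theta|Y|^2\le\operatorname{tr}Z_a\le1/4.$$
Thus $|Y|\le1/2$ and $|wh|\ge1/4$, so $1/4\le|h|\le\sqrt5$. This proves $F(K)\ge\pi_a\lambda|h|^2\ge\pi_a/320$.

We also have $\|G\|\le3$ and $\|W\|=O(\delta)$. By (10), $g^TX_bg=O(\delta^2)$. Setting $z=\theta wY$, we deduce from (12) and (13) that
$$L_a^T=\lambda h+z+O(\delta),\qquad X_a=\pi_aI+O(\delta^2).\tag{15}$$
Next, (14) gives $\psi_bg^TX_bg=Y^TX_aY/(1-w^2)$. Substituting in $\partial_wC=2L_bX_be_2$ yields the exact identity
$$\frac w2\,\partial_wC=z^TX_a(h+\tau z),\qquad\tau=\frac1{\theta(1-w^2)}\in(0,1].\tag{16}$$

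Suppose that $\|\nabla C(K)\|_2\le\zeta\le1$. Since $X_a\succeq\pi_aI$, we have $L_a=O(\zeta)$. By (15), $z=-\lambda h+O(\zeta+\delta)$. Then (16) implies
$$\pi_a\lambda(1-\tau\lambda)|h|^2=O(\zeta+\delta).$$
The left side is at least $19\pi_a/6400$. This is impossible when $\zeta$ and $\delta$ are below suitable constants $c_0$ and $\delta_0$. ∎

## IV. Convergence and Lower Bounds

### A. Convergence at Finite Depth

Lemmas 1 and 2 give a rate by the usual argument for projected gradient methods under weak gradient dominance; compare [10].

**Theorem 1.** *Let $S$ have depth $D<\infty$, let the instance be $\kappa$-bounded, and let $\kappa^3\le\rho<\infty$. There is an absolute constant $c$ such that every constant step $\eta\le\rho^{-c(D+1)}$ gives an admissible run with*
$$C(K^n)-C^*\le\frac{18N\rho^{16D+4}}{\eta n}\qquad(n\ge1).$$
*Moreover, the uncapped gradient flow from $K^0$ exists in $\mathbb K$ for all $t\ge0$.*

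*Proof.* Take $c=c_1+5$, so that $\eta\Lambda\le r\le1$. Suppose $K^n\in\mathbb K\cap\mathbb B_\rho$ and $C(K^n)\le\kappa$. Write $\nabla_n=\nabla C(K^n)$, $F_n=F(K^n)$ and $s_n=\|K^{n+1}-K^n\|_2$. Since $s_n\le\eta\Lambda\le r$, Lemma 1 applies along the whole step.

For every $V\in\mathbb B_\rho$, the projection satisfies
$$\eta\langle\nabla_n,K^{n+1}-V\rangle\le\langle K^n-K^{n+1},K^{n+1}-V\rangle.\tag{17}$$
Taking $V=K^n$ gives $s_n^2\le\eta\langle\nabla_n,K^n-K^{n+1}\rangle$. The Hessian bound then yields
$$F_n-F_{n+1}\ge\tfrac12\langle\nabla_n,K^n-K^{n+1}\rangle\ge\frac{s_n^2}{2\eta}.$$
By induction, the run is admissible.

Now take $V$ from Lemma 2. The diameter of $\mathbb B_\rho$ is $2\rho\sqrt N$ and $\eta\|\nabla_n\|_2\le1$, so (17) gives $\eta\langle\nabla_n,K^n-V\rangle\le3\rho\sqrt N s_n$. Therefore
$$F_n-F_{n+1}\ge\frac{\eta F_n^2}{18N\rho^{16D+4}}.$$
While $F_{n+1}>0$, we may divide by $F_nF_{n+1}$ and sum. This gives the stated rate.

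Along the flow, $\int_0^t\|\dot K\|_2^2\le C(K^0)$, so $\|K(t)-K^0\|_2\le\sqrt{\kappa t}$. On a bounded time interval the flow thus stays in some $\mathbb B_{\rho'}$. By Lemma 1 it keeps a positive distance from $\partial\mathbb K$, so it can be continued. ∎

### B. A Matching Lower Bound

Neither the exponential dependence on $D$ nor the factor $1/\epsilon$ can be removed.

**Theorem 2.** *Let $S=\operatorname{supp}\pi$ have depth $1\le D<\infty$, and let $p$ be the smallest positive transition probability. Suppose*
$$\kappa\ge\max\Big\{\frac5p,\ \max_{i\in S}\frac1{\pi_i}\Big\},\qquad0<\epsilon\le\frac1{24\kappa}.$$
*There is a scalar $\kappa$-bounded instance, depending on $\epsilon$, on which every admissible run with $\kappa\le\rho\le\infty$ satisfies $F(K^n)\ge\epsilon$ whenever*
$$\sum_{l<n}\eta_l\le\frac{\kappa^{D+1}}{384\,\epsilon}.$$
*If the step is constant, then $F(K^n)\ge\epsilon$ for all $n\le\kappa^{2D}/(384\,\epsilon)$.*

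*Proof.* Take a longest path $j_1\to\dots\to j_D$ outside $S$. By reachability, $j_1$ has a predecessor $a$, and by maximality $a\in S$. Put $s=(6\epsilon/\pi_a)^{1/2}\le1/2$ and $Q_i=R_i=\Sigma=1$. Define
$$(A_i,B_i,K_i^0)=\begin{cases}(s,1,s)&i=a,\\(0,1,\kappa)&i\text{ on the path},\\(0,0,0)&\text{otherwise}.\end{cases}$$
At $K^0$ the closed-loop matrices vanish on $S$, so $K^0\in\mathbb K$. We have $C(K^0)=1+\pi_as^2$, $P_a^*\le1+s^2$, and $P_i^*=1$ for $i\ne a$. The instance is therefore $\kappa$-bounded. Gains that start at zero have zero gradient and stay there.

Write $y=s-K_a$ and $E=\mathcal E_a(P^K)$. Then
$$C(K)=1+\pi_a\big((s-y)^2+Ey^2\big).\tag{18}$$
Since $\mathcal E_a(P^*)\le2$, the Riccati equation gives $C^*\le1+\frac23\pi_as^2$.

Suppose that all path gains are at least $\kappa/2$ and that $C(K)\le C(K^0)$. Following the path gives
$$E\ge(p\kappa^2/4)^D\ge\kappa^D\ge5.$$
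By (18), $C(K)\ge1+\frac56\pi_as^2$, and hence $F(K)\ge\epsilon$. The bound $C(K)\le C(K^0)$ also gives
$$0\le y\le\frac{2s}{1+E},\qquad Ey^2\le4s^2\kappa^{-D}.\tag{19}$$

For a path mode $j$, consider the walks from $a$ to $j$ whose interior vertices are path modes. Weight each walk by its probability times the squared gains at its interior vertices, and let $T_j$ be the total weight. The covariance equation gives $X_j=y^2X_aT_j$. Each of these walks meets $j$ only at its end, so expanding the Lyapunov equation gives $E\ge T_jP_j^K$.

Using $K_jL_j=P_j^K-1$ and $X_a\le C(K)\le2$, we find
$$0\le\frac{\partial C}{\partial K_j}\le\frac{2P_j^KX_j}{K_j}\le\frac{8Ey^2}{\kappa}\le\frac{32s^2}{\kappa^{D+1}}\le\frac{192\,\epsilon}{\kappa^D}.$$
The projection acts separately on each mode and does not lengthen a step. By induction, all path gains stay at least $\kappa/2$ while $\sum_{l<n}\eta_l\le\kappa^{D+1}/(384\epsilon)$. This proves the first claim.

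At $K^0$, the only nonzero partial derivative is $\partial C/\partial K_a=2\pi_as$. After one step, $y=\min\{2\eta_0\pi_as,\ s+\rho\}$. Thus (19) forces $\eta_0\le1/(\pi_a\kappa^D)\le\kappa^{1-D}$. The second claim follows. ∎

Take $\rho=\kappa^3$ in Theorems 1 and 2. For $\kappa$ large in terms of the chain and $\pi$, the worst-case iteration count of the best admissible constant step is $\kappa^{\Theta(D)}/\epsilon$. The constants in the exponent are absolute. In particular, omitting a single initial mode already rules out a linear rate that is uniform over $\kappa$-bounded instances.

### C. Failure at Infinite Depth

We combine Lemma 3 with the classical bound on the length of a descent path in terms of its cost decrease [11].

**Theorem 3.** *Suppose that some cycle avoids $\operatorname{supp}\pi$, and let $M>1$. There are a plant with two states, one input and $\Sigma=I$, a nonempty open set $U\subset\mathbb K$, and $\rho_0<\infty$ such that the following hold for every $K^0\in U$.*

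1. *Every admissible run with $\rho_0\le\rho\le\infty$ satisfies $\sum_n\eta_n<\infty$ and $C(K^n)\ge MC^*$ for all $n$.*
2. *The gradient flow converges to a point of $\partial\mathbb K$ in finite time, and its cost stays at least $MC^*$.*

*Proof.* Use the plant of Section III-B. Put $\ell=\pi_a/(4\sigma c_0)$, and choose $\delta\le\delta_0$ with $\delta^{-1/2}\ge2+4\ell$. Then choose $q$ so small that $MC^*\le\pi_a/320$. Set
$$U=\{K\in\mathbb K:\|K-\bar K\|_2<1,\ F(K)<\pi_a/4\},\qquad\rho_0=\|\bar K\|_2+1+2\ell.$$
We show by induction that
$$\sum_{l<n}\|K^{l+1}-K^l\|_2\le\frac{F(K^0)-F(K^n)}{\sigma c_0}\le\ell.\tag{20}$$
If (20) holds at $n$, then $K^n\in\mathcal G$, so $\|\nabla_n\|_2\ge c_0$. Moreover, the ball of radius $\ell$ about $K^n$ lies in $\mathbb B_\rho$.

Projections are monotone operators, so $\langle\nabla_n,K^n-\Pi_\rho(K^n-\eta\nabla_n)\rangle$ is nondecreasing in $\eta$. If $\eta_n\|\nabla_n\|_2>\ell$, then (4) would lower the cost by at least $\sigma\ell c_0=\pi_a/4>F(K^n)$, which is impossible. The cap is therefore inactive, and
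$$F(K^n)-F(K^{n+1})\ge\sigma\eta_n\|\nabla_n\|_2^2\ge\sigma c_0\|K^{n+1}-K^n\|_2.$$
This proves (20) at $n+1$ and also gives $\sum_n\eta_n\le\ell/c_0$. All iterates lie in $\mathcal G$, where $C\ge F\ge MC^*$.

For the flow, $\dot F=-\|\dot K\|_2^2$ and $\|\dot K\|_2\ge c_0$ on $\mathcal G$. The flow thus has length at most $\ell$, stays in $\mathcal G$, and has maximal existence time at most $\ell/c_0$. Finite length gives a limit, and maximality places it on $\partial\mathbb K$. ∎

**Remark 1.** Two states are necessary for Statement 2. With a scalar state, the flow satisfies $\dot P=\mathcal L^K(\dot P)-4X^K(L^K)^TL^K$, so $P^{K(t)}$ is nonincreasing. The flow then stays in a sublevel set of the cost with uniform initial mode, which is compact in $\mathbb K$ by [3, Lemma 3].

The example also limits what can be proved under the full-support assumption. The step size condition below includes every step that is justified by a bound on the Hessian, such as $\eta\le1/L$ in [3].

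**Corollary 1.** *Fix the plant and $K^0\in U$ constructed above. Let $C^\nu$ and $F^\nu$ be the cost and gap for $\pi_i^\nu=(1-\nu)\pi_i+\nu/N$. There is $c_2>0$ such that, for all small $\nu>0$, every uncapped admissible run for $C^\nu$ with $\eta_n\|\nabla^2C^\nu(K^n)\|\le2$ satisfies*
$$F^\nu(K^n)\ge\pi_a/640\qquad\text{for }n\le c_2\nu^{-1/2}.$$

*Proof.* Constants may now depend on the plant. We have $F^\nu=(1-\nu)F+\nu F^1$. For small $\nu$, it follows that $F(K^n)\le F^\nu(K^0)/(1-\nu)<\pi_a/4$.

On $\mathcal G$, the gains and $Z_a$ are bounded, so (11) gives $\|P^K\|_{\max}=O(\theta)$. Hence $L^K$ and the covariance for the uniform initial mode are $O(\theta)$, and $\|\nabla F^1\|_2=O(\theta^2)$. By Lemma 3, each point of $\mathcal G$ satisfies
$$\|\nabla C^\nu\|_2\ge c_0/4\qquad\text{or}\qquad\theta\ge c_3\nu^{-1/2},$$
for some $c_3>0$. By (4), steps from points of the first kind have total length at most $4\ell$.

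The line $\mathbb Re_2$ is invariant, and the dynamics and cost on it do not involve $v$. Hence $\theta$ is independent of $v$. The first state coordinate vanishes after the first visit to $b$, so $X_be_1$ is also independent of $v$. Therefore
$$\partial_v^2C^\nu=2\psi_b\theta\,e_1^TX_be_1\ge\pi_a\delta^2\theta.$$
At points of the second kind, this forces $\eta_n=O(\nu^{1/2})$. By (4) and the Cauchy–Schwarz inequality, $n$ such steps have total length $O\big((n\nu^{1/2})^{1/2}\big)$.

For small $c_2$ and $n\le c_2\nu^{-1/2}$, this length is at most one. By induction, the iterates stay within $2+4\ell$ of $\bar K$. They therefore remain in $\mathcal G$, where $F^\nu\ge F/2\ge\pi_a/640$. ∎

By contrast, if $\operatorname{supp}\pi$ meets every cycle, then Theorem 1 with $S=\operatorname{supp}\pi$ gives a step size and a rate that are uniform as $\nu\to0$.

### D. The Cycle Criterion

**Theorem 4.** *Suppose that every mode is reachable from $\operatorname{supp}\pi$. The following are equivalent.*

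1. *The support of $\pi$ is a feedback vertex set of the transition graph.*
2. *For every plant, $C(K)\to\infty$ whenever $K\in\mathbb K$ tends to a point of $\partial\mathbb K$.*
3. *For every plant and every $K^0\in\mathbb K$, the gradient flow exists in $\mathbb K$ for all time.*
4. *For every plant, every $K^0\in\mathbb K$ and every sufficiently large finite cap, some admissible run satisfies $C(K^n)\to C^*$.*

*Proof.* Every instance is $\kappa$-bounded for $S=\operatorname{supp}\pi$ and all large $\kappa$. Hence Statement 1 implies Statement 2 by Lemma 1, and Statements 3 and 4 by Theorem 1. If Statement 1 fails, Theorem 3 contradicts each of the other three. ∎

## V. Examples

**Modes that can persist.** If every $p_{ii}>0$, then $\Omega$ is the only feedback vertex set. This includes i.i.d. switching and the Dirichlet transition matrices used in the experiments of [3]. For all these chains, the full-support assumption in the gradient descent theorem of [3] is necessary.

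**Periodic systems.** For a deterministic cycle of length $N\ge2$, one initial phase suffices for the capped method, at a worst-case price of $\kappa^{\Theta(N)}/\epsilon$ constant steps. With $k<N$ evenly spread initial phases, the depth falls to $\lceil N/k\rceil-1$.

**Choosing initial modes.** For an irreducible chain, the least number of initial modes for which the properties in Theorem 4 hold is the size of a minimum directed feedback vertex set. Computing it is NP-hard [12].

## VI. Conclusion and Future Work

The gradient flow for MJLS preserves stability on every plant exactly when the initial modes meet every cycle of the chain. The same condition characterizes convergence of capped gradient descent with Armijo steps. The longest excursion from the initial modes determines the worst-case complexity for constant steps, up to a constant factor in the exponent.

Our upper bound uses the cap to keep the gains bounded outside $S$. For $1\le D<\infty$, Lemma 2 shows that every bounded trajectory of the uncapped flow approaches the optimal cost, but we have not proved that all trajectories are bounded. The exact constant in the exponent also remains open.

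## Appendix: Proof of the Derivative Bounds in Lemma 1

Let $\mathcal S=(I-\mathcal L^{K'})^{-1}$. By (5), $\mathcal S(I)\preceq2\kappa P^K$. Since $\mathcal S$ preserves order, its operator norm on symmetric tuples with $\|\cdot\|_{\max}$ is at most $2\kappa\rho^{5D+1}\le1/r$.

Differentiate the Lyapunov equation at $K'$ in a direction $E$ with $\|E\|_2=1$. With all quantities evaluated at $K'$,
$$P=\mathcal S(Q+K'^TRK'),\qquad\dot P=\mathcal S(E^TL+L^TE),$$
$$\ddot P=2\mathcal S\Big(E^T\big(R+B^T\mathcal E(P)B\big)E-E^TB^T\mathcal E(\dot P)\Gamma-\Gamma^T\mathcal E(\dot P)BE\Big).$$
The matrices $B_i,Q_i,R_i,K_i',\Gamma_i$ have norms at most $\rho^2$, and $\mathcal E$ does not increase $\|\cdot\|_{\max}$. Hence $P$, $\dot P$ and $\ddot P$ are bounded in this norm by $\rho^{O(1)}$ times $r^{-1}$, $r^{-2}$ and $r^{-3}$, respectively.

Finally, $\operatorname{tr}\Sigma\le\kappa C(K^0)\le\kappa^2$, so $|\langle V,X(0)\rangle|\le\kappa^2\|V\|_{\max}$ for every symmetric tuple $V$. Applying this to $\dot P$ and $\ddot P$ bounds the gradient and the Hessian by $\rho^{15D+O(1)}$. ∎
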